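# SS1 Networks: Exact Limits of Weight Tying Inside a Neuron with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sketch Structured Transform (SS1) speeds up a linear layer by tying the $K$ weights of each neuron in groups of $c\ge2$. Its quality has been analyzed for linear models. We determine what the tying costs in networks with one hidden layer, the form of a transformer's feed-forward block.

(a) With the published SS1 algorithm, no width and no choice of hash functions lets such a network compute XOR on four explicit points.

(b) Suppose chunks of $B$ weights are tied in groups of $c$, with arbitrary signs, inside windows of $sc$ chunks. Unlimited width then reaches every polynomial of degree below $2s$ and misses one of degree $2s$. SS1 has $s=1$, and the largest possible value is $s=K/(cB)$.

(c) Take Gaussian inputs and a uniformly random dense neuron whose activation has Hermite coefficients $a_d$. Every scheme that confines neurons to $t$ fixed subspaces of dimension $K/c$ has mean squared error at least $\sum_d a_d^2(1-t/c^d)_+$ as $K\to\infty$. Given enough neurons per hash function, SS1 attains this value when $K$ and then $B$ tend to infinity.

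Tying along the hidden dimension avoids these obstructions with the same number of parameters and multiplications.

## 1 Introduction

Linear layers account for much of the cost of large models. Randomized parameter sharing (RPS) reduces their memory by hashing many weights to one parameter [2]. Saedi et al. [1] showed that RPS also reduces computation if the tied weights belong to the same neuron. The input can then be sketched first and multiplied by a shorter vector. Their layer, SS1, ties contiguous chunks of weights and lets blocks of neurons share a hash function.

The theory behind SS1 measures how well a sketch preserves inner products, which governs the quality of compressed linear models [3]. The authors of [1] leave the nonlinear case open. They also ask whether SS1 layers should always replace standard ones.

Our starting point is that tying confines each neuron to a subspace. A few such subspaces can span the input space, which is all that a linear model needs. The degree-$d$ part of an activation needs their $d$-th symmetric powers to span, and each power fills only about a $c^{-d}$ fraction of the space. Moreover, all the subspaces available to SS1 lie on a common quadric, so some functions remain out of reach however many are used.

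Our findings, all for one hidden layer, are as follows.

- SS1 networks are not universal, even with learned hash functions. For Gaussian inputs they lose at least a $1-1/c$ fraction of the nonlinear energy of one explicit dense neuron (Theorem 1).
- Among schemes that tie chunks of size $B$ in groups of $c$, the first missing polynomial degree can be raised from $2$ to exactly $2K/(cB)$, and no further (Theorem 2).
- For Gaussian inputs, a random target neuron and $t$ hash functions, we find the exact limiting error of SS1 with unlimited neurons per hash function. For large $B$ it approaches a lower bound that holds for all $t$ subspaces of dimension $K/c$ (Theorem 3).
- For blocks of random neurons with a Lipschitz activation, this lower bound survives fitting the hash functions to the target, provided their description is short enough (Theorem 4).
- If the first matrix is tied in the transposed direction, a ReLU block of width $N$ reproduces every dense block of width $N/c$ on bounded inputs (Proposition 1).

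## 2 Related Work and Background

**Hashed and structured networks:** Lin, Song and Yang [4] prove that sketched networks approximate dense ones on inputs from a low-dimensional subspace or manifold. Chen et al. [5] show that a low-rank first layer is not universal, because it cannot see its kernel. Our inputs are full-dimensional, and our obstructions apply to layers of full rank.

**Ridge functions:** Ridge functions with directions in a set $V$ have dense span exactly when no nonzero homogeneous polynomial vanishes on $V$ [6, 7]. Lemma 1 below is the Gaussian form of this classical criterion. Geuchen et al. [8] find the order of approximation of Sobolev classes by sums of functions of linear projections, in fixed dimension. We obtain exact constants when the rank of the projections is proportional to the dimension.

**Random features:** Networks with frozen inner weights approximate a single neuron poorly [9], and in high dimension they capture it one polynomial degree at a time [10]. We use the idea of counting dimensions from this literature (see [11]). Those results do not cover SS1, whose neurons each train $K/c$ inner weights. Here the number of hash functions needed for degree $d$ is $c^d$, independent of $K$.

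**Subspace arrangements:** The dimensions we compute are values of Hilbert functions of subspace arrangements (see [12]). For $B=1$, the polynomial in Theorem 2 is Dunkl's singular polynomial [13] evaluated at squared coordinates. The scalar case of the matching degree bound follows from the theory of rational Cherednik algebras [14, 15]. We need vector-valued chunks, and give a direct proof that covers them.

### 2.1 Background on Hermite expansions required for the analysis

Let $\mathbf x\sim N(0,I_K)$, and measure functions in the corresponding $L^2$ norm. Let $H_d$ be the orthonormal Hermite polynomials. For a square-integrable activation, write $\sigma=\sum_d a_dH_d$. Its *nonlinear energy* is $\nu=\sum_{d\ge2}a_d^2$.

Let $\mathrm{Sym}^d$ be the space of symmetric tensors of order $d$ on $\mathbb R^K$, with the Euclidean norm. There are linear isometries $J_d:\mathrm{Sym}^d\to L^2$ with
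$$J_d(\mathbf v^{\otimes d})=H_d(\langle\mathbf v,\mathbf x\rangle)\qquad\text{for unit }\mathbf v.$$
Their ranges are mutually orthogonal and span $L^2$. The ranges of $J_0,\dots,J_d$ span the polynomials of degree at most $d$ [16].

Let $V$ be a union of subspaces of $\mathbb R^K$. Define $\mathcal N(V)$ as the closed span of all square-integrable functions $\varphi(\langle\mathbf v,\mathbf x\rangle)$ with $\mathbf v\in V$. This allows any width, activations, biases and output weights. ReLUs with biases have dense span in one variable, so $\mathcal N(V)$ is also the closure of the ReLU networks with weights in $V$. For a unit vector $\mathbf w$, put
$$e(\mathbf w,V)=\operatorname{dist}^2\big(\sigma(\langle\mathbf w,\cdot\rangle),\ \mathcal N(V)\big).$$

## 3 Networks with tied neurons

### 3.1 Parameter sharing in SS1

We follow Algorithm 1 of [1], writing $B=B_K$. Throughout, $c\ge2$ is an integer. The $K$ coordinates form *chunks* of size $B$, and every $c$ consecutive chunks form a *supergroup*. There are $G=K/(cB)$ supergroups.

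The $N$ neurons form $t=N/B_N$ blocks. Block $j$ has a sign $g(j,k,l)$ and a shift $h(j,k,l)\in\mathbb Z_B$ for chunk $l$ of supergroup $k$. With $R$ the cyclic shift on $\mathbb R^B$, its weight vectors range over
$$E_j=\bigoplus_{k=1}^G E_{j,k},\qquad E_{j,k}=\Big\{\big(g(j,k,l)\,R^{h(j,k,l)}\mathbf z\big)_{l=1}^c:\ \mathbf z\in\mathbb R^B\Big\}.\tag{1}$$
Thus $\dim E_j=K/c$. Let $V_{\rm SS1}$ be the union of these subspaces over *all* signs and shifts.

Section 3.1 of [1] also describes a version with one sign per weight. Theorems 2, 3(a) and 4 apply to that version as well.

### 3.2 Wider windows

Fix $s\ge1$ with $scB\mid K$, and divide the chunks into *windows* of $sc$ consecutive chunks. Let $V_s$ consist of the vectors for which each window can be split into $s$ groups of $c$ chunks, with the chunks in a group equal up to a signed permutation of their entries.

Once the grouping and signed permutations are chosen, a neuron still has $K/c$ parameters and reads its input in contiguous chunks. We have $V_{\rm SS1}\subseteq V_1$. The choice $s=K/(cB)$ allows every grouping.

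### 3.3 Tying along the hidden dimension

A feed-forward block computes $\mathrm{ReLU}(\mathbf x^\top\mathbf W_1+\mathbf b^\top)\mathbf W_2$. In [1], both $\mathbf W_1$ and $\mathbf W_2$ are SS1 matrices. Consider making $\mathbf W_1^\top$ an SS1 matrix instead. Each block of inputs is then multiplied by the compressed weights, and the result is expanded by signs and shifts. The first matrix still needs $KN/c$ parameters and multiplications.

**Proposition 1** *Let $cB\mid N$, and let $\mathbf W_1^\top$ and $\mathbf W_2$ be SS1 matrices with any fixed hash functions. On a bounded input set, the block can represent every dense ReLU block of width $N/c$ exactly.*

*Proof.* Both matrices are now tied along the hidden dimension. By (1), the first chunk of each supergroup is an invertible image of the free parameters. The $N/c$ hidden units in these chunks can therefore be given arbitrary incoming and outgoing weights. Switch off the other units with sufficiently negative biases. ∎

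## 4 Theoretical aspects of tying inside a neuron

Proofs are in Appendix B. We leave the output layer unconstrained, which only strengthens the lower bounds.

**Width does not make SS1 universal:** Let $\mathbf u_l$ be the indicator vector of chunk $l$ of the first supergroup. Define
$$\mathcal DF(\mathbf x)=F(\mathbf x+\mathbf u_1)+F(\mathbf x-\mathbf u_1)-F(\mathbf x+\mathbf u_2)-F(\mathbf x-\mathbf u_2).$$

**Theorem 1**

*(a) Every finite sum $F=\sum_i\varphi_i(\langle\mathbf v_i,\mathbf x\rangle)$ with $\mathbf v_i\in V_{\rm SS1}$ satisfies $\mathcal DF=0$. Every gated sum $F=\sum_i\varphi_i(\langle\mathbf v_i,\mathbf x\rangle)\,\ell_i(\mathbf x)$, with such $\mathbf v_i$ and arbitrary affine $\ell_i$, satisfies $\mathcal D^2F=0$.*

*(b) Let $m_d$ count the sequences in $[c]^d$ in which each of $2,\dots,c$ occurs an even number of times. Then*
$$e\big(\mathbf u_1/\sqrt B,\ V_{\rm SS1}\big)=\sum_{d\ge2}a_d^2\Big(1-\frac1{m_d}\Big)\ \ge\ \Big(1-\frac1c\Big)\nu .\tag{2}$$

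Label $\pm\mathbf u_1$ positive and $\pm\mathbf u_2$ negative. This is XOR on the corners of a square. By (a), an ungated SS1 network has the same average output on both classes, so no threshold separates them. Two dense ReLUs do, by computing $|\langle\mathbf u_1,\mathbf x\rangle|$. The second identity in (a) shows that gating does not restore universality.

**The best possible grouping:** The obstruction comes from the fixed supergroups. The next theorem says exactly how much is gained by enlarging them.

**Theorem 2** *The space $\mathcal N(V_s)$ contains every polynomial of degree less than $2s$. Some nonzero polynomial of degree $2s$ is orthogonal to all of $\mathcal N(V_s)$.*

SS1 already misses a quadratic. Letting the hash function choose the groups, together with one sign per weight, moves the first missing degree to $2K/(cB)$. No way of tying chunks in groups of $c$ by signed permutations does better.

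**The exact error with $t$ hash functions:** We now limit the number of subspaces and take a typical target. Write $y_+=\max(y,0)$ and
$$L_K(c,t)=\sum_d a_d^2\Bigg(\prod_{i=0}^{d-1}\frac{K+i}{K+2i}-t\prod_{i=0}^{d-1}\frac{K/c+i}{K+2i}\Bigg)_+,\qquad L(c,t)=\sum_d a_d^2\Big(1-\frac t{c^d}\Big)_+ .$$
For fixed $c$ and $t$, dominated convergence gives $L_K\to L$.

To describe SS1, let $\zeta=e^{2\pi\mathrm i/B}$ and draw $f_1,\dots,f_d$ independently and uniformly from $\mathbb Z_B$. Given these, let the vectors $\boldsymbol\xi_{j,i}\in\mathbb C^c$ have independent entries $g\zeta^{f_ih}$, where $g$ is a uniform sign and $h$ is uniform in $\mathbb Z_B$. Set
$$\rho_d=c^{-d}\;\mathbf E\dim\operatorname{span}\{\boldsymbol\xi_{j,1}\otimes\dots\otimes\boldsymbol\xi_{j,d}:\ 1\le j\le t\}.\tag{3}$$

**Theorem 3** *Let $\mathbf w$ be uniform on the unit sphere.*

*(a) If $V$ is any fixed union of $t$ subspaces of dimension at most $K/c$, then $\mathbf E\,e(\mathbf w,V)\ge L_K(c,t)$.*

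*(b) Fix $c,B,t$. Let $V=\bigcup_jE_j$ be given by (1), with independent uniform signs and shifts that are independent of $\mathbf w$. As $K\to\infty$ through multiples of $cB$,*
$$\mathbf E\,e(\mathbf w,V)\ \longrightarrow\ \sum_d a_d^2(1-\rho_d).$$
*If $\tau(B)$ is the number of divisors of $B$, then*
$$\Big(1-\frac{d\,\tau(B)}B\Big)\min\Big(1,\frac t{c^d}\Big)\le\rho_d\le\min\Big(1,\frac t{c^d}\Big).\tag{4}$$
*In particular, the limiting error tends to $L(c,t)$ as $B\to\infty$.*

*(c) For every $\eta>0$ there is a $B_N$, depending only on $c,B,t,\sigma,\eta$, with the following property. For all $K$, all hash functions in (1) and every unit $\mathbf w$, some ReLU network with $B_N$ neurons per hash function has squared error at most $e(\mathbf w,V)+\eta$.*

So with large chunks, the SS1 hash function is asymptotically as good as any other choice of subspaces for a typical target. That optimum is still costly: capturing degree $d$ takes $c^d$ hash functions, however many neurons share each one.

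The chunk size also affects quality. For $c=2$ and $B=1$, the tensors in (3) are, up to sign, uniform draws from an orthogonal basis of size $2^d$. Hence $\rho_d=1-(1-2^{-d})^t$. At $t=2^d$ with $d\ge1$, this loses at least a quarter of the degree-$d$ energy, whereas the loss tends to zero as $B\to\infty$.

**Fitting the hash functions to a pre-trained block:** One might choose the subspaces after seeing the target. For a whole block of neurons, a short description of that choice does not help.

**Theorem 4** *Let $\sigma$ be 1-Lipschitz, and let $\mathbf A\ne0$ be a $p\times n$ matrix of stable rank $r=\|\mathbf A\|_F^2/\|\mathbf A\|_{\rm op}^2$. Let $F(\mathbf x)=\mathbf A\sigma(\mathbf W\mathbf x)$, where $\mathbf W$ has independent uniform unit rows. Fix a family $\mathcal F$ of at most $e^{\Lambda}$ sets, each a union of $t$ subspaces of dimension at most $K/c$. With probability at least $1-\delta$,*
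$$\min_{V\in\mathcal F}\frac{\operatorname{dist}(F,\mathcal N(V)^p)}{\|\mathbf A\|_F}\ \ge\ \sqrt{\big(L_K(c,t)-1/K\big)_+}-\frac{1+\sqrt{2\Lambda+2\ln(1/\delta)}}{\sqrt{r(K-1)}} .$$

Allowing all SS1 hash functions gives $\Lambda=(tK/B)\ln(2B)$. A trainable diagonal gain before the block, stored in $b$ bits per coordinate, adds $bK\ln2$. For fixed $c,t,B,b,\delta$, the bound tends to $\sqrt{L(c,t)}$ as $K,r\to\infty$. The distance is a minimum over all network weights, so it applies after any amount of finetuning.

## 5 Evaluating the bounds

For ReLU, $\nu=\frac14-\frac1{2\pi}$. Odd coefficients beyond the first vanish, and $a_d^2=((d-3)!!)^2/(2\pi\,d!)$ for even $d\ge2$. The GPT2-Small layers in [1] have $K=768$, $N=3072$ and $B_N=32$, so $t=96$. Table 1 evaluates our bounds at these sizes.

Table 1: Lower bounds on the error for a ReLU target, as a fraction of $\nu$. The second row keeps only the terms $d\le8$ of $L_K$.

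| Target | $c=2$ | $c=4$ | $c=8$ |
|---|---|---|---|
| Neuron of Theorem 1(b), any number of hash functions | 50% | 75% | 87.5% |
| Uniformly random neuron, any 96 fixed subspaces | 0.5% | 7.4% | 10.1% |

**Limitations:** Our results concern one hidden layer, and we make no claim about deeper networks, where earlier layers can re-encode the input. The error formulas assume isotropic Gaussian inputs. The positive statements concern representation rather than training, and may need very large width. We ran no experiments and have not measured the GPU latency of the variants in Sections 3.2 and 3.3.

## 6 Conclusion

Tying weights inside a neuron has a cost that a linear analysis cannot detect. With one hidden layer and unlimited width, the window size fixes the first missing degree. For a random neuron on high-dimensional Gaussian inputs, $t$ hash functions capture at most a $t/c^d$ fraction of degree $d$, and SS1 with large chunks approaches this optimum. Further gains in that setting require a different kind of sharing, such as tying the first matrix along the hidden dimension.

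## A Anticipated questions

1. **Q: Do these results contradict the experiments in [1]?** No. Those experiments train deep models on structured data, and such models need not imitate a given dense block. Our results show that SS1 cannot replace an arbitrary dense block without loss, even if it is made wider.

2. **Q: Was $B_K$ not shown to affect latency only?** Theorem 2 of [1] concerns the variance of an inner product after a random permutation of coordinates. Our Theorem 3 shows that the conclusion drawn from it about learning quality does not extend to nonlinear networks.

## B Theoretical Results

### B.1 Reduction to symmetric tensors

Let $U_d(V)=\operatorname{span}\{\mathbf v^{\otimes d}:\mathbf v\in V\}$. A tensor $T\in\mathrm{Sym}^d$ is orthogonal to $U_d(V)$ exactly when the form $\mathbf v\mapsto\langle T,\mathbf v^{\otimes d}\rangle$ vanishes on $V$.

**Lemma 1** *We have $\mathcal N(V)=\bigoplus_dJ_d(U_d(V))$. Consequently,*
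$$e(\mathbf w,V)=\sum_d a_d^2\operatorname{dist}^2\big(\mathbf w^{\otimes d},U_d(V)\big).$$

*Proof.* For a unit $\mathbf v\in V$, the functions $H_d(\langle\mathbf v,\mathbf x\rangle)=J_d(\mathbf v^{\otimes d})$ form an orthonormal basis of the square-integrable functions of $\langle\mathbf v,\mathbf x\rangle$. Taking the closed span over $\mathbf v$ gives the first claim. The second follows because the target is $\sum_da_dJ_d(\mathbf w^{\otimes d})$. ∎

**Lemma 2** *Let $\mathbf w$ be uniform on the sphere and put $\lambda_d=d!/\prod_{i<d}(K+2i)$. For every subspace $U\subseteq\mathrm{Sym}^d$,*
$$\lambda_d\operatorname{codim}U\ \le\ \mathbf E\operatorname{dist}^2(\mathbf w^{\otimes d},U)\ \le\ 1-\lambda_d\dim U .$$

*Proof.* For $T\in\mathrm{Sym}^d$, the component of $\langle T,\mathbf x^{\otimes d}\rangle$ in the range of $J_d$ is $\sqrt{d!}\,J_d(T)$. This holds for $T=\mathbf v^{\otimes d}$ because $H_d$ has leading coefficient $1/\sqrt{d!}$, and it extends by linearity. Hence $\mathbf E\langle T,\mathbf x^{\otimes d}\rangle^2\ge d!\,\|T\|^2$.

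Write $\mathbf x=|\mathbf x|\,\mathbf w$, with independent factors. Since $\mathbf E|\mathbf x|^{2d}=\prod_{i<d}(K+2i)$, we get
$$\mathbf E\langle T,\mathbf w^{\otimes d}\rangle^2\ge\lambda_d\|T\|^2.$$
Summing over an orthonormal basis of $U^\perp$ gives the lower bound. Summing over one of $U$, and using $\|\mathbf w^{\otimes d}\|=1$, gives the upper bound. ∎

### B.2 Claim: SS1 is not universal (Theorem 1)

**(a)** A cyclic shift preserves the sum of a chunk. So $\langle\mathbf v,\mathbf u_1\rangle=\pm\langle\mathbf v,\mathbf u_2\rangle$ for $\mathbf v\in V_{\rm SS1}$, and $\mathcal D$ annihilates every function of $\langle\mathbf v,\mathbf x\rangle$.

For a gated unit, write $\ell(\mathbf x\pm\mathbf u_i)=\ell(\mathbf x)\pm\beta_i$. Then
$$\mathcal D\big[\varphi(\langle\mathbf v,\cdot\rangle)\,\ell\big]=\ell\cdot\mathcal D\big[\varphi(\langle\mathbf v,\cdot\rangle)\big]+\psi(\langle\mathbf v,\cdot\rangle)$$
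for some function $\psi$. The first term is zero, and another application of $\mathcal D$ removes the second.

**(b)** Let $P$ be the orthogonal projection onto $\operatorname{span}(\mathbf u_1,\dots,\mathbf u_c)$. Identify this span with $\mathbb R^c$ using the basis $\mathbf u_l/\sqrt B$. The target direction becomes $\mathbf e_1$.

The set $PV_{\rm SS1}$ consists of the multiples of sign vectors, and it is contained in $V_{\rm SS1}$. Also, $P^{\otimes d}$ is a contraction that fixes $\mathbf e_1^{\otimes d}$. The distance from $\mathbf e_1^{\otimes d}$ to $U_d(V_{\rm SS1})$ therefore equals its distance to
$$Y_d=\operatorname{span}\{\mathbf g^{\otimes d}:\mathbf g\in\{\pm1\}^c\}.$$

Classify the sequences in $[c]^d$ by the set $S$ of symbols that occur an odd number of times. On the class $S$, every entry of $\mathbf g^{\otimes d}$ equals $\prod_{l\in S}g_l$. These characters of $\{\pm1\}^c$ are linearly independent. Hence $Y_d$ is exactly the space of tensors that are constant on each class.

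The class of $(1,\dots,1)$ has $m_d$ elements, so the projection of $\mathbf e_1^{\otimes d}$ onto $Y_d$ has squared norm $1/m_d$. We have $m_0=m_1=1$. For $d\ge2$, the class contains $(l,l,1,\dots,1)$ for every $l$, so $m_d\ge c$. Lemma 1 gives (2). ∎

### B.3 Claim: the first missing degree is $2s$ (Theorem 2)

Call a point of $\mathcal A^{sc}$ *clustered* if its coordinates can be split into $s$ groups of $c$ equal entries. Here $\mathcal A$ is any nonempty set.

**Lemma 3** *Let $\phi:\mathcal A^{sc}\to\mathbb R$ be a sum of functions that each depend on at most $s-1$ coordinates. If $\phi$ vanishes at every clustered point, then $\phi=0$.*

*Proof.* We use induction on $s$. For $s=1$, the function is constant and vanishes somewhere. Let $s\ge2$.

Fix a set $C$ of $c$ coordinates and two letters $a,b\in\mathcal A$. Consider
$$\phi(a\text{ on }C,\ \cdot\,)-\phi(b\text{ on }C,\ \cdot\,)$$
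as a function of the other $(s-1)c$ coordinates. Summands that do not involve $C$ cancel, and the others depend on at most $s-2$ of the remaining coordinates. The difference vanishes at clustered points, so it is zero by induction. We have shown:

(∗) *Changing the common value of any $c$ coordinates does not change $\phi$.*

Fix a letter $o$. By inclusion–exclusion, write $\phi=\sum_{|S|\le s-1}\phi_S$, where $\phi_S$ depends only on the coordinates in $S$ and vanishes when any of them equals $o$.

Suppose $\phi$ is not constant. Choose a largest $S$ with $\phi_S\neq0$, a point $y$ with $\phi_S(y)\ne0$, and an index $i\in S$. Put $S'=S\setminus\{i\}$. Take the alternating sum of $\phi$ over the ways of setting each coordinate $k\in S'$ to $y_k$ or to $o$. Only components whose index set contains $S'$ survive. By maximality, the result is the following function of the other coordinates $z_l$:
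$$\phi_{S'}(y_{S'})+\sum_{l\notin S'}\phi_{S'\cup\{l\}}(y_{S'},z_l).$$
It inherits (∗).

Let $\beta_l$ be the value of the $l$-th summand at $z_l=y_i$. Comparing the letters $y_i$ and $o$ in (∗) gives $\sum_{l\in C}\beta_l=0$ for every set $C$ of $c$ coordinates outside $S'$. There are at least $sc-s+2\ge c+1$ such coordinates. So all the $\beta_l$ are equal, and hence zero. This contradicts $\beta_i=\phi_S(y)\ne0$. Thus $\phi$ is constant, and therefore zero. ∎

**Degrees below $2s$.** Suppose a form $p$ of degree less than $2s$ vanishes on $V_s$. Decompose it by parity:
$$p(\mathbf v)=\sum_{\epsilon\in\{0,1\}^K}\mathbf v^\epsilon\,\phi_\epsilon(v_1^2,\dots,v_K^2).$$
The set $V_s$ is invariant under all coordinate sign changes. Each summand is a signed average of $p$ over these changes, so it too vanishes on $V_s$.

Take $\mathcal A=(0,\infty)^B$, with one letter per chunk. Since $\mathbf v^\epsilon\neq0$ at positive vectors, $\phi_\epsilon$ vanishes whenever every window is clustered. Its degree is less than $s$, so each monomial involves at most $s-1$ chunks. Applying Lemma 3 to one window at a time shows that $\phi_\epsilon$ vanishes on $(0,\infty)^K$. Hence $p=0$.

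It follows that $U_d(V_s)=\mathrm{Sym}^d$ for $d<2s$. By Lemma 1, $\mathcal N(V_s)$ contains all polynomials of these degrees.

**Degree $2s$.** Let $y_l$ be the squared norm of chunk $l$ in the first window. Let $p$ be the coefficient of $z^s$ in the power series
$$\frac1{1-y_1z}\prod_{l=1}^{sc}(1-y_lz)^{1/c}.$$
This is a form of degree $2s$ in the weights.

On $V_s$, tied chunks have equal norms. The product then has one factor $1-yz$ per group, and the group containing chunk 1 cancels the denominator. What remains has degree at most $s-1$ in $z$, so $p=0$ on $V_s$.

When $y_2=1$ and all other $y_l$ are zero, $p=(-1)^s\binom{1/c}{s}$, which is nonzero because $c\ge2$. The symmetric tensor $T$ of $p$ is therefore nonzero and orthogonal to $U_{2s}(V_s)$. By Lemma 1, $J_{2s}(T)$ is the required polynomial. ∎

### B.4 Claim: the exact error with $t$ hash functions (Theorem 3)

**(a)** If $V=\bigcup_jE_j$, polarization gives $U_d(V)=\sum_j\mathrm{Sym}^d(E_j)$. Hence
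$$\operatorname{codim}U_d(V)\ \ge\ \binom{K+d-1}d-t\binom{K/c+d-1}d .$$
Multiply by $\lambda_d$ and apply Lemmas 1 and 2. This gives $L_K(c,t)$.

**(b)** The splitting of $\mathbb R^K$ into supergroups splits $\mathrm{Sym}^d$ into pieces indexed by multisets of $d$ supergroups. Each $E_j$ respects the splitting, so $U_d(V)$ is the direct sum of its intersections with these pieces.

Consider a piece with distinct supergroups $k_1,\dots,k_d$. It is a copy of $(\mathbb R^{cB})^{\otimes d}$, and its intersection with $U_d(V)$ is
$$\sum_jE_{j,k_1}\otimes\dots\otimes E_{j,k_d}.\tag{5}$$

Complexify, which preserves dimensions, and diagonalize $R$. The space $\mathbb C^{cB}$ splits into $B$ copies of $\mathbb C^c$, one for each eigenvalue $\zeta^f$. In copy $f$, the space $E_{j,k}$ is the line spanned by
$$\big(g(j,k,l)\,\zeta^{f\,h(j,k,l)}\big)_{l=1}^c.$$
Thus (5) is a direct sum, over $(f_1,\dots,f_d)\in\mathbb Z_B^d$, of spans of $t$ product vectors. Different supergroups have independent hash values, so these spans have the distribution in (3). By linearity of expectation, (5) has expected dimension $(cB)^d\rho_d$.

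For $d\le G$, the pieces with distinct supergroups have total dimension $n_d=\binom Gd(cB)^d$. Therefore
$$\mathbf E\dim U_d(V)\ge n_d\rho_d,\qquad\mathbf E\operatorname{codim}U_d(V)\ge n_d(1-\rho_d).$$
Moreover,
$$\lambda_dn_d=\prod_{i<d}\frac{K-icB}{K+2i}\ \longrightarrow\ 1 .$$
Both sides of Lemma 2 now give $\mathbf E\operatorname{dist}^2(\mathbf w^{\otimes d},U_d(V))\to1-\rho_d$. Lemma 1 and dominated convergence give the stated limit.

It remains to prove (4). The upper bound is immediate. For the lower bound, condition on $f_1,\dots,f_d$, and let $o_i$ be the order of $f_i$ in $\mathbb Z_B$. Each entry of $\boldsymbol\xi_{j,i}$ is uniform on a subgroup of the unit circle with at least $o_i$ elements. A fixed nonzero linear form thus vanishes at $\boldsymbol\xi_{j,i}$ with probability at most $1/o_i$.

Add the first $\min(t,c^d)$ product vectors one at a time. Before each step, their span is a proper subspace, so some nonzero multilinear form annihilates it. Substitute the $d$ factors of the new vector into this form in turn. The result is zero with probability at most $\sum_i1/o_i$, and otherwise the dimension grows by one.

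For each divisor $o$ of $B$, at most $o$ elements of $\mathbb Z_B$ have order $o$. Hence $\mathbf E(1/o_i)\le\tau(B)/B$, which proves (4). Since $\tau(B)/B\to0$, dominated convergence gives the final assertion.

**(c)** Choose $d_0$ with $\sum_{d>d_0}a_d^2\le\eta/2$, and fix $1\le d\le d_0$. Let $P_j$ and $P_{j,k}$ be the orthogonal projections onto $E_j$ and $E_{j,k}$. On $\mathrm{Sym}^d$, the positive semidefinite operator $M=\sum_jP_j^{\otimes d}$ has range $U_d(V)$.

On the full tensor space, $M$ is block diagonal, with blocks $\sum_jP_{j,k_1}\otimes\dots\otimes P_{j,k_d}$. Each $P_{j,k}$ is one of at most $(2B)^c$ matrices. The eigenvalues of $M$ therefore lie in a finite set depending only on $c,B,t,d$. Choose a polynomial $\pi$ with $\pi(0)=0$ that equals $1$ on the nonzero members of this set. On $\mathrm{Sym}^d$, the operator $\pi(M)$ is the projection onto $U_d(V)$.

Expanding $\pi(M)\mathbf w^{\otimes d}$ gives a linear combination of tensors
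$$(P_{j_1}P_{j_2}\cdots P_{j_m}\mathbf w)^{\otimes d},\qquad m\ge1.$$
The coefficients and the number of terms depend only on $c,B,t,d$. Each vector $\mathbf v=P_{j_1}\cdots P_{j_m}\mathbf w$ lies in $E_{j_1}$ and has norm at most one. If it is nonzero, then
$$J_d(\mathbf v^{\otimes d})=|\mathbf v|^d\,H_d\big(\langle\mathbf v/|\mathbf v|,\mathbf x\rangle\big).$$

Multiply by $a_d$, sum over $d\le d_0$, and add the constant $a_0$. This yields a bounded number of ridge polynomials with total squared error at most $e(\mathbf w,V)+\eta/2$. Replace each $H_d$ by a fixed, sufficiently accurate univariate ReLU network. The error is then at most $e(\mathbf w,V)+\eta$, and the number of neurons does not depend on $K$, $\mathbf w$ or the hash functions. ∎

### B.5 Claim: the bound survives fitting the hash functions (Theorem 4)

Fix $V\in\mathcal F$, and put $\Delta(\mathbf W)=\operatorname{dist}(F,\mathcal N(V)^p)/\|\mathbf A\|_F$. Let $Q$ be the projection onto $\mathcal N(V)^\perp$. Write $\sigma_{\mathbf w}=\sigma(\langle\mathbf w,\cdot\rangle)$ and $\mu=\mathbf E\,Q\sigma_{\mathbf w}$.

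**Second moment.** Constants belong to $\mathcal N(V)$. For an independent copy $\mathbf w'$ of $\mathbf w$, we therefore have
$$\|\mu\|^2\le\|\mathbf E\,\sigma_{\mathbf w}-a_0\|^2=\sum_{d\ge1}a_d^2\,\mathbf E\langle\mathbf w,\mathbf w'\rangle^d\le\frac1K\sum_{d\ge1}a_d^2\le\frac1K .$$
Here odd moments vanish and even moments are at most $1/K$. The last step holds because a 1-Lipschitz function of a standard Gaussian has variance at most one.

Let $\boldsymbol\alpha_i$ be the columns of $\mathbf A$. The rows of $\mathbf W$ are independent, so
$$\|\mathbf A\|_F^2\;\mathbf E\Delta^2=\|\mathbf A\|_F^2\big(\mathbf E\,e(\mathbf w,V)-\|\mu\|^2\big)+\Big|\sum_i\boldsymbol\alpha_i\Big|^2\|\mu\|^2 .$$
By Theorem 3(a), $\mathbf E\Delta^2\ge L_K(c,t)-1/K$.

**Concentration.** Since $\sigma$ is 1-Lipschitz and the input is isotropic,
$$\big\|\mathbf A\sigma(\mathbf W\mathbf x)-\mathbf A\sigma(\mathbf W'\mathbf x)\big\|_{L^2}\le\|\mathbf A\|_{\rm op}\|\mathbf W-\mathbf W'\|_F .$$
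So $\Delta$ is $r^{-1/2}$-Lipschitz in the Frobenius norm.

We use the standard consequences of the logarithmic Sobolev inequality for a product of unit spheres in $\mathbb R^K$ [17]. A 1-Lipschitz function has variance at most $1/(K-1)$. It falls more than $u$ below its mean with probability at most $e^{-(K-1)u^2/2}$.

The variance bound gives
$$\mathbf E\Delta\ \ge\ \sqrt{\big(L_K(c,t)-1/K\big)_+}-\frac1{\sqrt{r(K-1)}} .$$
The tail bound shows that $\Delta$ falls more than $\sqrt{2(\Lambda+\ln(1/\delta))/(r(K-1))}$ below its mean with probability at most $\delta e^{-\Lambda}$. A union bound over $\mathcal F$ completes the proof. ∎
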